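# LOWER BOUNDS FOR DETECTING OVERDAMPING BY MATRIX ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Higham, and Tisseur showed that cyclic reduction can decide whether a Hermitian quadratic matrix polynomial is overdamped. For a well-scaled quadratic with overdamping margin $\pm\delta$, this takes $O(\log(1/\delta))$ steps. We ask how much another iteration, or another scaling or shifting strategy, could save. We consider deterministic algorithms that add, multiply, invert, and transpose matrices, and that inspect them only by measuring exact traces, determinants, and inertias, and 2-norms and largest eigenvalues rounded to $p$ bits on each side of the binary point. For matrices of dimension at least $1/\delta$, we prove that a test with $t$ operations and $q$ measurements needs both $q^2(t+1)$ and $q(t+1+\log p)$ to be at least a constant times $\log(1/\delta)$. Hence cyclic reduction is optimal to within a constant factor among such tests with a bounded number of measurements. With any number of measurements and $p\le 2^{\sqrt{\log(1/\delta)}}$, we have $t+q=\Omega(\sqrt{\log(1/\delta)})$. This excludes the doubly logarithmic iteration counts known for the polar decomposition and the matrix square root. The bounds follow from a tradeoff in a more general query model, which we show to be sharp over a wide range of its parameters.

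**Key words.** quadratic eigenvalue problem, overdamped, hyperbolic, cyclic reduction, rational matrix iteration, scaling, lower bound

**AMS subject classifications.** 15A22, 65F15, 65Y20, 68Q17

## 1. Introduction.

A quadratic matrix polynomial $Q(\lambda)=\lambda^2A+\lambda B+C$ with Hermitian $n\times n$ coefficients $A>0$, $B>0$, $C\ge0$ is overdamped if and only if $Q(\lambda)<0$ for some real $\lambda$ [3, Def. 1.2, Thm. 2.2]. Its eigenvalues $\lambda_1\ge\cdots\ge\lambda_{2n}$ are then real, and $Q$ is negative definite precisely on the gap $(\lambda_{n+1},\lambda_n)$. A point in the gap allows the quadratic eigenvalue problem to be reduced to a standard Hermitian one.

This work concerns the cost of deciding whether there is a gap. To separate the question from matters of conditioning, we use the class $\mathcal Q_n$ of real symmetric quadratics with
$$A=I,\qquad I\le B\le 3I,\qquad \tfrac12I\le C\le 2I .$$

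DEFINITION 1.1. *The margin of $Q\in\mathcal Q_n$ is $\sigma(Q)=\min_{\lambda\in\mathbb R}\lambda_{\max}(Q(\lambda))$.*

Thus $Q$ is overdamped if and only if $\sigma(Q)<0$, and $|\sigma(Q)|$ is the 2-norm of the smallest change in $C$ that makes the margin zero.

DEFINITION 1.2. *For $0<\delta<1$, a $\delta$-test for $\mathcal Q_n$ is a deterministic algorithm that correctly decides whether $Q$ is overdamped for every $Q\in\mathcal Q_n$ with $|\sigma(Q)|\ge\delta$.*

Building on Guo and Lancaster [5], Guo, Higham, and Tisseur [3] obtain a test from cyclic reduction scaled by norms. The iteration converges quadratically for each overdamped $Q$. When the gap closes they prove, in the generic case, linear convergence with constant at worst $1/2$. Yu, Li, and Dong [14] treat a further class of critical problems. Other tests include the arc algorithm [4], the safeguarded iteration of Niendorf and Voss [11], and the eigenvalue optimization methods whose local convergence is analyzed by Kangal and Mengi [7].

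Linear convergence with constant $1/2$ is also familiar from Newton's iterations for the polar decomposition and the positive definite square root. There, suitable scaling reduces the number of steps from logarithmic to doubly logarithmic in the condition number [2], [8]. The same is possible for overdamping when $B$ and $C$ commute, since the gap can then be read from $(B^2-4C)^{1/2}$. It is natural to look for such an acceleration in general.

We show that there is none within a broad class of algorithms, defined in section 2, when $n\ge1/\delta$. These algorithms may form any rational expressions in $B$ and $C$. They may choose their scalars as arbitrary functions of traces, determinants, inertias, and rounded 2-norms and extremal eigenvalues measured earlier. The class contains the scaled iteration (3.7) of [3] with the Frobenius norm or a rounded 2-norm. It does not contain methods that read individual entries, use the 1-norm, or compute eigenvectors.

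We know of no earlier lower bound for this problem in such a model. The closest results concern other kinds of information. Sikorski [13] proves that bisection is optimal for scalar zero finding from linear functionals. Renegar [12] obtains a doubly logarithmic bound for approximating polynomial zeros with scalar arithmetic. Dereziński, Epperly, and Meyer [1] prove lower bounds on the number of matrix-vector products needed to solve linear systems. None of these models treats a matrix inversion or a norm of a computed matrix as a single step. We borrow two standard devices: the resisting oracle of Nemirovsky and Yudin [9], and the representation of noncommutative rational expressions by linear pencils (see [6]).

Section 3 contains the main construction. It embeds an arbitrary overdamping problem in a larger one so that a given pencil cannot detect it. In section 4 we apply the construction once for each measurement and obtain the lower bounds. Section 5 gives matching upper bounds in two regimes and states what remains open.

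## 2. Preliminaries.

The norm $\|\cdot\|$ is the 2-norm and $\operatorname{In}$ denotes inertia. The letter $c$ denotes a positive absolute constant that may vary from place to place. We write $H_1\cong H_2$ if $H_1=T^*H_2T$ with $|\det T|=1$; such matrices have the same inertia and determinant.

For an integer $p\ge1$ let
$$\mathbb F_p=\{j2^{-p}: j=1,\dots,4^p\}\cup\{\infty\}.$$
To *round* a real number is to replace it by the least element of $\mathbb F_p$ that exceeds it. Negative eigenvalues can be measured after a shift.

DEFINITION 2.1. *A rational matrix algorithm starts from $I,B,C$ and performs, in exact arithmetic, the operations $\alpha Y_1+\beta Y_2$, $Y_1Y_2$, $Y^{-1}$, and $Y^*$. The depth of a computed matrix is the length of the longest chain of operations leading to it.*

*A measurement of $Y$ reports a breakdown if $Y$ depends on the inverse of a singular matrix. Otherwise, with $\operatorname{Re}Y=(Y+Y^*)/2$, it returns*

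(a) *$\operatorname{trace}Y$, $\|Y\|_F$, $|\det Y|$, $\det\operatorname{Re}Y$, and, if $\operatorname{Re}Y$ is nonsingular, its inertia;*

(b) *the rounded values of $\|Y\|^2$ and $\lambda_{\max}(\operatorname{Re}Y)$.*

*All scalars and decisions are arbitrary functions of $n$, $\delta$, and earlier measurements.*

The use of a Cholesky factorization to test definiteness or to apply an inverse is covered by this definition. It is convenient to prove the lower bound for a more general form of access to $Q$.

DEFINITION 2.2. *A query of order $D$ consists of $L_0,L_1,L_2,U\in\mathbb C^{D\times D}$ with the $L_i$ Hermitian. Put*
$$L(Q)=L_0\otimes I+L_1\otimes B+L_2\otimes C,\qquad M(Q)=(U\otimes I)^*L(Q)^{-1}(U\otimes I).$$
*The answer is "singular" if $L(Q)$ is singular. Otherwise it consists of $\operatorname{In}L(Q)$, $\det L(Q)$, $\operatorname{trace}M(Q)$, and the rounded value of $\lambda_{\max}(M(Q))$.*

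A query of smaller order can be padded to order $D$ by using $L\oplus I$ and $U\oplus0$.

LEMMA 2.3. *A measurement of a matrix of depth at most $t$ can be obtained from five queries of order $2^{t+4}$.*

*Proof.* We represent each computed matrix as $Y=(v\otimes I)^*G(Q)^{-1}(w\otimes I)$. Here $v,w$ are vectors and $G$ is a pencil, not necessarily Hermitian, such that $G(Q)$ is singular exactly when $Y$ breaks down. The identity has a representation of order 1. The pencil $\left[\begin{smallmatrix}I&-B\\0&I\end{smallmatrix}\right]$ represents $B$, and likewise for $C$. For a linear combination, a product, an inverse, and a conjugate transpose use, respectively,
$$G_1\oplus G_2,\qquad \begin{bmatrix}G_1&-w_1v_2^*\\0&G_2\end{bmatrix},\qquad \begin{bmatrix}G&w\\v^*&0\end{bmatrix}\oplus G,\qquad G^*. \tag{2.1}$$
By induction the order is at most $3\cdot2^t-1$.

With $L=\left[\begin{smallmatrix}0&G\\G^*&0\end{smallmatrix}\right]$ and $u=\left[\begin{smallmatrix}w\\v/2\end{smallmatrix}\right]$ we have $(u\otimes I)^*L(Q)^{-1}(u\otimes I)=\operatorname{Re}Y$. Taking $U=[u\ \ 0]$ gives its trace and rounded largest eigenvalue. A second query, with the pencil $\left[\begin{smallmatrix}L&u\\u^*&0\end{smallmatrix}\right]$, gives its determinant and inertia by the Schur complement formulas. Make both queries for $Y$ and for $Y^*Y$, and the first for $iY$. $\square$

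For a query $(L,U)$ and real $\tau$, let $L^\tau$ be the pencil obtained by replacing $L_0$ with $L_0-\tau UU^*$. Suppose $L(Q)$ is nonsingular. Taking both Schur complements in $\left[\begin{smallmatrix}L(Q)&U\otimes I\\U^*\otimes I&\tau^{-1}I\end{smallmatrix}\right]$ gives
$$\det L^\tau(Q)=\det L(Q)\,\det(I-\tau M(Q)), \tag{2.2}$$
$$\operatorname{In}L(Q)+\operatorname{In}(\tau^{-1}I-M(Q))=\operatorname{In}(\tau^{-1}I)+\operatorname{In}L^\tau(Q),\qquad \tau\ne0. \tag{2.3}$$

Define the *level* of $Q$ to be $-1$ if $L(Q)$ is singular, and otherwise the reciprocal of the rounded value of $\lambda_{\max}(M(Q))$. Nonnegative levels lie in the finite set $\mathbb T=\{1/F:F\in\mathbb F_p\}$, which contains $0$. For $\tau\in\mathbb T$ and nonsingular $L(Q)$,
$$\operatorname{lev}(Q)\ge\tau\iff I-\tau M(Q)>0\iff \operatorname{In}L^\tau(Q)=\operatorname{In}L(Q). \tag{2.4}$$
The level of a direct sum is the least of the levels of its summands. Answers are invariant under permutation similarity of $Q$.

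## 3. Embedding one overdamping problem in another.

We work with a normalized problem whose form is preserved when we pass to a small interval.

DEFINITION 3.1. *A pair of size $k$ is $X=(Z,J)$, where $Z\in\mathbb R^{k\times k}$ is symmetric, $\|Z\|\le1$, and $J=\operatorname{diag}(\pm1)$. A profile consists of two functions $g_+,g_-$, holomorphic for $|\nu|<1$ and real for real $\nu$, with $|g_\pm(\nu)\mp\nu|\le1/100$. We write*
$$P_X(\nu)=Z+\tfrac12\big(g_+(\nu)+g_-(\nu)\big)I+\tfrac12\big(g_+(\nu)-g_-(\nu)\big)J .$$

Thus $P_X(\nu)\approx Z+\nu J$, and $P_X=y+g_\pm$ for a scalar pair $X=(y,\pm1)$.

Fix a profile, a point $y_0\in[0.3,0.4]$, an integer $N\ge1$, and $0<\Delta\le1/(100N^2)$. Put $\theta=10^{-3}$ and $\varepsilon=c_0\Delta$, where $c_0$ is a sufficiently small absolute constant. Choose $\nu_0\in[1/4,1/2]$ with $g_-(\nu_0)=-y_0$. By Cauchy's estimate, $\alpha=g_+'(\nu_0)$ and $\beta=-g_-'(\nu_0)$ lie in $[0.98,1.02]$. Set
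$$z=-g_+(\nu_0)+\tfrac32\alpha\varepsilon,\qquad x_a=y_0+a\beta\varepsilon\quad(a=1,2),\qquad y_i=y_0+i^2\Delta\quad(i=1{:}N).$$
Note that $x_a\in[y_0,y_0+\Delta]$. We call the $N+2$ scalar pairs $(x_a,-1)$ and $(y_i,-1)$ the *leaves*.

Let real numbers $c_{ia}$ with $|c_{ia}|\le128$ be given. For a pair $\widetilde X=(\widetilde Z,\widetilde J)$ of any size $k$ define
$$V_1=\alpha\beta\varepsilon^2\big(\tfrac12I-\tfrac14\widetilde J-\tfrac\theta8\widetilde Z\big),\qquad V_2=\alpha\beta\varepsilon^2\big(2I+\tfrac12\widetilde J\big),\qquad W_i=512\varepsilon^2I-c_{i1}V_1-c_{i2}V_2 .$$
We have $V_a>0$ and $\|V_1\|+\|V_2\|<4\varepsilon^2$, so $0<W_i<1024\varepsilon^2I$. Let $\Psi(\widetilde X)=(Z,J)$, where $J=\operatorname{diag}(I,-I,\dots,-I)$ and
$$Z=\begin{bmatrix}zI&V_1^{1/2}&V_2^{1/2}&W_1^{1/2}&\cdots&W_N^{1/2}\\ V_1^{1/2}&x_1I\\ V_2^{1/2}&&x_2I\\ W_1^{1/2}&&&y_1I\\ \vdots&&&&\ddots\\ W_N^{1/2}&&&&&y_NI\end{bmatrix}. \tag{3.1}$$
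The *reference pair* $X_0$, of size $N+3$, is given by the same formulas for $Z$ and $J$ with $k=1$, $V_1=V_2=0$, and $W_i=512\varepsilon^2$. In both cases the diagonal part of $Z$ has norm at most $0.6$ and the border has norm $O(c_0)$, so $\|Z\|\le1$.

Call a pair $X$ *safe* if $P_X(\nu)>0$ for all real $\nu$ with $|\nu-\nu_0|<\varepsilon\theta$. Neither this notion nor $X_0$ depends on the $c_{ia}$.

LEMMA 3.2.

(a) *The leaves, the reference pair, and the pairs $(y,+1)$ with $0\le y\le1$ are safe.*

(b) *There is a profile $\widetilde g_\pm$, with associated matrices $\widetilde P$, such that for every pair $\widetilde X$ and every $\widetilde\nu\in(-1,1)$,*
$$P_{\Psi(\widetilde X)}(\nu_0+\varepsilon\theta\widetilde\nu)>0\iff\widetilde P_{\widetilde X}(\widetilde\nu)>0 .$$

*Proof.* Let $\nu=\nu_0+\varepsilon\zeta$ with $\zeta\in\mathbb C$ and $|\zeta|\le\theta$. Taylor's theorem and Cauchy's estimate give, with absolute constants,
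$$\begin{aligned} z+g_+(\nu)&=\alpha\varepsilon\big(\tfrac32+\zeta+O(\varepsilon)\big),\\ x_a+g_-(\nu)&=\beta\varepsilon\big(a-\zeta+O(\varepsilon)\big),\\ y_i+g_-(\nu)&=i^2\Delta\big(1+O(c_0)\big).\end{aligned}$$
So the leaves are safe. For real $\zeta$, definiteness of $P_{\Psi(\widetilde X)}(\nu)$ is therefore equivalent to that of the Schur complement
$$S=(z+g_+(\nu))I-\sum_{a}\frac{V_a}{x_a+g_-(\nu)}-\sum_i\frac{W_i}{y_i+g_-(\nu)} .$$
This is a linear combination of $I,\widetilde Z,\widetilde J$ with scalar holomorphic coefficients that do not depend on $\widetilde X$. Since $\sum i^{-2}<2$, the last sum contributes $O(\varepsilon^2/\Delta)=O(c_0\varepsilon)$ to each coefficient.

For $X_0$ the same calculation gives $S=\alpha\varepsilon(\frac32+\zeta+O(c_0))>0$. Also $y+g_+(\nu)\ge\nu-1/100>0$ for $y\ge0$. This proves (a).

For $\Psi(\widetilde X)$ we obtain, with an error $O(c_0)$ in each coefficient,
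$$\frac S{\alpha\varepsilon}=\frac{\theta}{8(1-\zeta)}\widetilde Z+\frac{\zeta}{4(1-\zeta)(2-\zeta)}\widetilde J-\frac{\zeta^2(3-2\zeta)}{2(1-\zeta)(2-\zeta)}I .$$
For small $c_0$ the exact coefficient of $\widetilde Z$ is nonzero, and positive for real $\zeta$. Divide by it and put $\zeta=\theta\widetilde\nu$. The result has the form $\widetilde P_{\widetilde X}(\widetilde\nu)$ with
$$\widetilde g_\pm(\widetilde\nu)=\pm\frac{2\widetilde\nu}{2-\zeta}-\frac{4\theta\widetilde\nu^2(3-2\zeta)}{2-\zeta}+O(c_0).$$
Hence $|\widetilde g_\pm(\widetilde\nu)\mp\widetilde\nu|\le7\theta+O(c_0)\le1/100$ for small $c_0$. $\square$

The same elimination applies to any Hermitian pencil $E(X)=E_0\otimes I+E_1\otimes Z+E_2\otimes J$ that is nonsingular at the leaves. With $R(y)=E_1E(y,-1)^{-1}E_1$ it gives
$$E(\Psi(\widetilde X))\cong\widetilde E(\widetilde X)\oplus\bigoplus_{\text{leaves }(y,-1)}E(y,-1)\otimes I_k, \tag{3.2}$$
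where
$$\widetilde E(\widetilde X)=\Big[E(z,1)-512\varepsilon^2\sum_iR(y_i)\Big]\otimes I_k-\sum_a\Big[R(x_a)-\sum_ic_{ia}R(y_i)\Big]\otimes V_a . \tag{3.3}$$
For $X_0$ these formulas hold with $k=1$ and the sum over $a$ omitted.

Two features of (3.3) are essential. First, $\widetilde E$ is again a Hermitian pencil, of the same order as $E$. Second, it is independent of $\widetilde X$ whenever the $c_{ia}$ extrapolate $R$ exactly from the $y_i$ to the $x_a$. The next lemma provides such coefficients.

LEMMA 3.3. *Let $\pi$ be a nonzero real polynomial with $\max|\pi|\le64\min|\pi|$ on $[y_0,y_N]$. There are real $c_{ia}$ with $|c_{ia}|\le128$ such that $r(x_a)=\sum_ic_{ia}r(y_i)$ whenever $\pi r$ is a polynomial of degree less than $N$.*

*Proof.* Let $b_i$ be the Lagrange basis for $y_1,\dots,y_N$ and take $c_{ia}=b_i(x_a)\pi(y_i)/\pi(x_a)$. Since $x_a\in[y_0,y_1]$,
$$|b_i(x_a)|\le|b_i(y_0)|=\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(N!)^2}{(N-i)!\,(N+i)!}\le2.\qquad\square$$

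## 4. Lower bounds for overdamping tests.

Fix $n$, $p$, and $D\ge2$. We answer queries one at a time, keeping a family of quadratics that is consistent with all answers given so far.

DEFINITION 4.1. *A position consists of*

- *positive integers $d,m$ and a possibly empty quadratic $Q_0\in\mathcal Q_{n-dm}$;*
- *a map $\Phi$ taking pairs of each size $k$ into $\mathcal Q_{dk}$;*
- *a profile and a real affine function $\lambda(\nu)=\lambda_0+\ell\nu$ with $\ell\ne0$,*

*with the following properties.*

(a) *$\Phi$ preserves permutation similarity and, up to permutation similarity, direct sums.*

(b) *For $\nu\in(-1,1)$ we have $Q_0(\lambda(\nu))<0$, and $\Phi(X)(\lambda(\nu))<0$ if and only if $P_X(\nu)>0$.*

(c) *For each Hermitian pencil $L$ of order $D$ with $L(Q_0)$ nonsingular, there are a Hermitian pencil $E$ of order $D$ and a possibly empty nonsingular Hermitian matrix $H$, both depending smoothly on $L$, such that $L(\Phi(X))\cong E(X)\oplus(H\otimes I_k)$ for all $k$ and all pairs $X$ of size $k$.*

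*The candidates of the position are the quadratics $Q_0\oplus\Phi(X)$ with $X$ of size $m$.*

The initial position has $d=1$, $m=n$, $Q_0$ empty, $\lambda(\nu)=-1+\nu/400$, and $\Phi(Z,J)$ given by
$$B=2I-\tfrac14J,\qquad C=I-\tfrac14J-\tfrac1{1600}Z. \tag{4.1}$$
Here $-1600\,Q(\lambda(\nu))=Z+\nu J-\nu^2I/100$, so the profile is $g_\pm(\nu)=\pm\nu-\nu^2/100$.

Given a position and a query, write
$$\operatorname{lev}(X)=\operatorname{lev}(Q_0\oplus\Phi(X)),\qquad \pi_\tau(y)=\det L^\tau(\Phi(y,-1)).$$
These determinants will supply the denominator in Lemma 3.3. The relevant $\tau$ will be known only after $y_0$ has been chosen, so one choice of $y_0$ must serve all $\tau$.

LEMMA 4.2. *Suppose $\tau_0\in\mathbb T$ and $\operatorname{lev}(y,-1)\ge\tau_0$ for all $y\in[0,1]$. Let*
$$K=6D\min(p,d),\qquad\omega=1/(90KD^2).$$
*There is $y_0\in[0.3,0.4]$ such that, for every $\tau\in\mathbb T$ with $\tau\le\tau_0$, $\pi_\tau$ is a nonzero real polynomial of degree at most $D$ and $\max|\pi_\tau|\le4\min|\pi_\tau|$ on $[y_0,y_0+\omega]$.*

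*Proof.* For real $\tau\in[0,\tau_0]$, (2.2) and (2.4) show that $L^\tau(Q_0)$ is nonsingular and that $\pi_\tau$ has no zero in $[0,1]$. By Definition 4.1(c), $\pi_\tau$ is a constant multiple of the determinant of a $D\times D$ Hermitian matrix affine in $y$. So it is a real polynomial of degree at most $D$.

Consider any $K$ nonzero polynomials of degree at most $D$ and put $\rho=3D\omega$. The real points within distance $\rho$ of their zeros have total length at most $2\rho KD=1/15$. Some $y_0\in[0.3,0.4]$ avoids them. On $[y_0,y_0+\omega]$ the modulus of each polynomial then varies by a factor at most
$$\Big(1+\frac{\omega}{\rho-\omega}\Big)^D=\Big(1+\frac1{3D-1}\Big)^D<2. \tag{4.2}$$
If $\tau_0=0$, apply this to $\pi_0$. For $\tau_0>0$ we give two families of polynomials, of sizes at most $6Dd$ and $6Dp$, and show that (4.2) for either family suffices. Write $M(y)=M(\Phi(y,-1))$, a matrix of dimension $Dd$.

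*First family.* Let $e_j(y)>0$ be the $j$th elementary symmetric function of the eigenvalues of $I-\tau_0M(y)>0$, and put $\gamma_j=\pi_0e_j$. With $u=\tau/\tau_0\in[0,1]$, (2.2) gives
$$\pi_\tau(y)=\sum_{j=0}^{Dd}(1-u)^{Dd-j}u^j\gamma_j(y).$$
The functions $(1-u)^{Dd-j}u^j$ are linearly independent. Hence each $\gamma_j$ is a linear combination of the $\pi_\tau$, and so is a polynomial of degree at most $D$. The $\gamma_j$ all have the same sign on $[0,1]$. Thus (4.2) for these $Dd+1$ polynomials implies the same bound for every $\pi_\tau$.

*Second family.* Let $F_0=1/\tau_0$. The finite $F\in\mathbb F_p$ with $F>F_0$ satisfy $2^{-p}\le F-F_0<2^p$. Divide them into at most $4pD$ classes, in each of which $F-F_0$ varies by a factor at most $2^{1/(2D)}$. The family consists of $\pi_0$, $\pi_{\tau_0}$, and one $\pi_{1/F}$ from each class.

Let $n_y(\xi)$ be the number of eigenvalues of $M(y)$ exceeding $\xi$. It vanishes for $\xi\ge F_0$. For all but finitely many $\xi$, Definition 4.1(c) applies to both $L$ and $L^{1/\xi}$. For each of these pencils, the number of negative eigenvalues at $\Phi(y,-1)$ therefore varies by at most $D$ with $y$. By (2.3),
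$$|n_y(\xi)-n_{y'}(\xi)|\le2D,\qquad y,y'\in[0,1].$$
For $F,F'$ in one class, $\psi(\xi)=\log\frac{F'-\xi}{F-\xi}$ is monotone on $(-\infty,F_0)$, vanishes at $-\infty$, and has total variation at most $(\log2)/(2D)$. By (2.2),
$$\log\frac{\pi_{1/F'}(y)}{\pi_{1/F}(y)}=Dd\log\frac F{F'}+\int_{-\infty}^{F_0}n_y(\xi)\psi'(\xi)\,d\xi .$$
The right-hand side varies by at most $\log2$ for $y\in[0,1]$. Together with (4.2) this gives the factor 4. $\square$

The next lemma shows that a query can be answered at the price of shrinking $\ell$ by a polynomial factor.

LEMMA 4.3. *Let $s=3D+3$. Given a position with $m\ge3s$ and a query of order $D$, there is a position with*
$$\widetilde d=sd,\qquad \widetilde m\ge m/s-3,\qquad |\widetilde\ell|\ge\frac{c\,|\ell|}{D^5\min(p,d)},$$
*whose candidates are permutation similar to candidates of the given position and all give the same answer to the query.*

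*Proof.* Let $\tau_\pm=\min_{0\le y\le1}\operatorname{lev}(y,\pm1)$. Replacing $\Phi(Z,J)$, $\lambda(\nu)$, $g_\pm(\nu)$ by $\Phi(Z,-J)$, $\lambda(-\nu)$, $g_\mp(-\nu)$ gives a position with the same candidates and interchanges $\tau_+$ and $\tau_-$. We may therefore assume $\tau_+\le\tau_-$.

*Choice of the embedding.* If $\tau_-\ge0$, take $y_0$ from Lemma 4.2 with $\tau_0=\tau_-$. Otherwise take $y_0=0.3$. Use the construction of section 3 with $N=3D$ and $\Delta=\omega/N^2$, where $\omega$ is given by the formula in Lemma 4.2.

Let $X_1$ have least level among the safe pairs of size $s$, and call this level $\tau_1$. The direct sum of $s$ copies of a safe scalar pair is safe and has the same level as that pair. So by Lemma 3.2(a), the leaves and $X_0$ have level at least $\tau_1$, and
$$\tau_1\le\tau_+\le\tau_- .$$
If $\tau_1=-1$, put $c_{ia}=0$. Otherwise Lemma 4.2 shows that $\pi=\pi_0^2\pi_{\tau_1}$ satisfies the hypothesis of Lemma 3.3, and we take the $c_{ia}$ from that lemma.

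*The new position.* Write $m=(2s-1)+r+s\widetilde m$ with $0\le r<s$. Let $X_2$ be the direct sum of $X_1$, the $s-1$ leaves, and $r$ further copies of a leaf. Set
$$\widetilde Q_0=Q_0\oplus\Phi(X_2),\qquad\widetilde\Phi=\Phi\circ\Psi,\qquad\widetilde\lambda(\widetilde\nu)=\lambda(\nu_0+\varepsilon\theta\widetilde\nu),$$
with the profile from Lemma 3.2(b).

Property (a) follows from (3.1). Property (b) follows from Lemma 3.2, since $X_2$ is safe. For (c), a pencil that is nonsingular at $\widetilde Q_0$ is nonsingular at $Q_0$ and at the image under $\Phi$ of each leaf. Its reduced pencil $E$ is thus nonsingular at the leaves, and (3.2)–(3.3) give the required smooth reduction.

The new candidates are permutation similar to the old candidates $Q_0\oplus\Phi(X_2\oplus\Psi(\widetilde X))$. The bound on $\widetilde\ell$ follows from $\widetilde\ell/\ell=\theta c_0/(810KD^4)$.

*The answer.* If $\tau_1=-1$, every new candidate gives the answer "singular". Suppose $\tau_1\ge0$. For $\tau=\tau_1$ and for $\tau$ near $0$, the pencil $L^\tau$ is nonsingular at $Q_0$ and at the images of the leaves. Let $E^\tau$ be its reduced pencil from Definition 4.1(c), and let $R^\tau$ be the corresponding function in (3.3).

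The determinant of $E^\tau(y,-1)$ is a nonzero constant multiple of $\pi_\tau(y)$. By Cramer's rule and the formula $\partial(E^{-1})=-E^{-1}(\partial E)E^{-1}$, the entries of
$$\pi R^0,\qquad \pi R^{\tau_1},\qquad \pi\,\partial_\tau R^\tau\big|_{\tau=0}$$
are polynomials in $y$ of degree at most $3D-1$. By Lemma 3.3, the sum over $a$ in (3.3) vanishes at $\tau=0$ and at $\tau=\tau_1$, and is $O(\tau^2)$ as $\tau\to0$.

Let $\widetilde X$ have size $\widetilde m$, and let $Q_{\rm ref}$ be the direct sum of $\widetilde m$ copies of $\Phi(X_0)$. By Definition 4.1(c) and (3.2)–(3.3),
$$L^\tau(\widetilde\Phi(\widetilde X))\cong L^\tau(Q_{\rm ref}),\qquad \tau\in\{0,\tau_1\},$$
and the two determinants differ by $O(\tau^2)$ near $0$.

Hence $L(\widetilde\Phi(\widetilde X))$ is nonsingular, with inertia and determinant independent of $\widetilde X$. Differentiating (2.2) at $\tau=0$ shows that $\operatorname{trace}M(\widetilde\Phi(\widetilde X))$ is also independent of $\widetilde X$. Finally, (2.4) gives $\operatorname{lev}(\widetilde\Phi(\widetilde X))\ge\tau_1$, while $\operatorname{lev}(\widetilde Q_0)=\tau_1$. So every new candidate has level exactly $\tau_1$, and all four parts of the answer are fixed. $\square$

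THEOREM 4.4. *There is an absolute constant $c>0$ with the following property. Let $0<\delta<1$, $n\ge1/\delta$, $D\ge2$, and $p\ge1$. If a $\delta$-test for $\mathcal Q_n$ accesses $Q$ only through at most $q$ adaptively chosen queries of order $D$, then*
$$q\,\log\big(D\min(p,D^q)\big)\ge c\log(1/\delta). \tag{4.3}$$

*Proof.* The class $\mathcal Q_n$ contains quadratics with margins $\pm7/4$, so $q\ge1$. Put $\Gamma=D\min(p,D^q)\ge2$ and note that $s=3D+3\le D^4$. If $n<7s^q$, then $1/\delta\le\Gamma^{7q}$ and we are done.

Otherwise start from the position (4.1) and answer each query by Lemma 4.3. Since $\widetilde m+4\ge(m+4)/s$, the hypothesis $m\ge3s$ holds at each step. The final position has
$$m\ge2,\qquad|\ell|\ge\tfrac1{400}(c\,\Gamma^{-5})^q. \tag{4.4}$$
The test gives the same verdict on all candidates of this position. We exhibit two with margins of opposite signs. For any monic Hermitian quadratic, put $f(\nu)=\lambda_{\max}(Q(\lambda(\nu)))$ and note that $f(\nu)-\ell^2\nu^2$ is convex.

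The candidate with $X=(\frac12I,I)$ has $f(-0.4)<0$ and $f(0.6)<0$, by Definition 4.1(b). Therefore $\sigma(Q)\le f(0.1)<-\ell^2/4$.

Now take $X=(-\frac12I,J)$, where $J$ contains both signs. The summand $\Phi(-\frac12,+1)$ has $f(0.4)\ge0>f(0.6)$. By convexity, for $\nu\le0$ it satisfies
$$f(\nu)\ge\ell^2(\nu-0.4)(\nu-0.6)\ge0.24\,\ell^2 .$$
The summand $\Phi(-\frac12,-1)$ gives the same bound for $\nu\ge0$. This candidate thus has $\sigma(Q)\ge0.24\,\ell^2$.

The test can be correct only if $\delta>0.24\,\ell^2$. Now (4.3) follows from (4.4). $\square$

Combining the theorem with Lemma 2.3 gives the result for matrix iterations.

COROLLARY 4.5. *Let $n\ge1/\delta$. Suppose a rational matrix algorithm is a $\delta$-test for $\mathcal Q_n$ and makes at most $q$ measurements, all of matrices of depth at most $t$. Then*
$$q^2(t+1)\ge c\log(1/\delta),\qquad q\,(t+1+\log p)\ge c\log(1/\delta).$$
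*In particular, the following hold in the worst case as $\delta\to0$.*

(a) *If $q$ is bounded, then $\Omega(\log(1/\delta))$ operations are needed, whatever the value of $p$.*

(b) *If $p\le2^{\sqrt{\log(1/\delta)}}$, then the total number of operations and measurements is $\Omega(\sqrt{\log(1/\delta)})$.*

Part (a) covers every iteration whose scalings and shifts are fixed in advance from $n$ and $\delta$, followed by a bounded number of final checks. Part (b) also covers iterations that choose new parameters at every step.

## 5. Sharpness of the bounds.

We first show that cyclic reduction attains Corollary 4.5(a). With $(A_0,B_0,C_0)=(I,B,C)$, the iteration is
$$A_{k+1}=A_kB_k^{-1}A_k,\qquad B_{k+1}=B_k-A_kB_k^{-1}C_k-C_kB_k^{-1}A_k,\qquad C_{k+1}=C_kB_k^{-1}C_k .$$
The trial point of [3, Cor. 3.6] is $-\mu_k$, where $\mu_k=(\|C_k\|/\|A_k\|)^{1/2^{k+1}}$.

Let $Q\in\mathcal Q_n$ have $\sigma(Q)\le-\delta$ and gap $(-b,-a)$. Since $Q(-\mu)\ge(\mu^2-3\mu+\frac12)I$ for $\mu\ge0$, and $\|Q'(\lambda)\|\le5$ on $[-3,0]$,
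$$1/6\le a<b\le3,\qquad b-a\ge2\delta/5. \tag{5.1}$$

THEOREM 5.1. *Let $k$ be the least integer with $2^k\ge(8/\delta)\log(72/\delta)$, and let $p$ be at least a sufficiently large absolute multiple of $2^k$. Perform $k$ steps of cyclic reduction and form $\mu_k$ from the rounded norms. Declare $Q$ overdamped if and only if there is no breakdown or overflow and $Q(-\mu_k)<0$. For every $n$ this is a $\delta$-test for $\mathcal Q_n$ with three measurements and $O(\log(1/\delta))$ operations.*

*Proof.* A positive verdict is always correct, so suppose $Q(-\mu_*)\le-\delta I$. Put
$$F_j(\mu)=\mu^{2^j}A_j+\mu^{-2^j}C_j,\qquad r=2^k.$$
By [3, Lem. 3.2, Cor. 3.3], the iterates are positive definite, and $B_j>F_j(\mu)$ holds for $\mu>0$ if and only if $\mu\in(a,b)$.

For such $\mu$ it follows that $A_{j+1}\le\mu^{-2^j}A_j$ and $C_{j+1}\le\mu^{2^j}C_j$. Letting $\mu\to b$ and $\mu\to a$ gives $b^r\|A_k\|\le3$ and $a^{-r}\|C_k\|\le12$.

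At $\mu=\mu_*$, the identity [3, (3.4)] gives
$$B_{j+1}-F_{j+1}=B_j-F_jB_j^{-1}F_j\ge B_j-F_j ,$$
so $B_k-F_k(\mu_*)\ge(\delta/3)I$. Hence $B_k-F_k(b)\ge(\delta/3)I-b^rA_k$. The left-hand side is not positive definite, so $b^r\|A_k\|\ge\delta/3$. Similarly $a^{-r}\|C_k\|\ge\delta/3$.

These bounds and (5.1) show that, for the stated $p$, rounding increases each norm by a factor at most 2. Consequently
$$\Big|\log\frac{\mu_k}{\sqrt{ab}}\Big|\le\frac{\log(72/\delta)}{2r}\le\frac\delta{16}<\frac{b-a}{2b}\le\frac12\log\frac ba .$$
Thus $\mu_k\in(a,b)$. $\square$

The large $p$ here accommodates the range of the unscaled norms. It does not affect the comparison with Corollary 4.5(a), which holds for every $p$.

The tradeoff (4.3) is also sharp when there are many queries.

THEOREM 5.2. *Let $\delta$ be sufficiently small, and suppose $n\ge1/\delta$, $\log^5(1/\delta)\le D\le1/\delta$, and $\log_2D\le p\le D$. The least worst-case number of queries of order $D$ made by a $\delta$-test for $\mathcal Q_n$ is $\Theta(\log(1/\delta)/\log D)$.*

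*Proof.* The lower bound is Theorem 4.4. For the upper bound, suppose $\sigma(Q)\le-\delta$. We locate $\lambda_{n+1}\in[-3,0]$ in an interval of length at most $\delta/10$. By (5.1) this yields a point of the gap. One inertia query verifies that point, and a quadratic that is not overdamped necessarily fails this check.

Let $S=\lfloor D^{1/6}\rfloor$, and divide the current interval by points $\xi_0<\dots<\xi_S$ with spacing $h\ge\delta^2/10$. Put
$$T_i=Q(\xi_{i-1})-Q(\xi_i)_+,\qquad i=1{:}S,$$
where the subscript $+$ denotes the positive semidefinite part. If $\xi_{i-1}\ge\lambda_{n+1}$, matrix convexity of $Q$ and $Q(\lambda_{n+1})\le0$ give $T_i\le0$. If $\xi_i\le\lambda_{n+1}$, then $\lambda_{\max}(Q(\lambda))$ is nonnegative and decreasing at $\xi_i$, and its strong convexity gives $\lambda_{\max}(T_i)\ge h^2$.

By Newman's construction [10], for $0<\eta<1/2$ there is a real rational function $\phi$ of degree $O(\log^2(1/\eta))$ with $|\phi(x)-\operatorname{sign}x|\le\eta$ for $\eta\le|x|\le1$. Replacing $\phi$ by $2\phi/(1+\phi^2)$ also ensures $|\phi|\le1$ on $\mathbb R$. All the spectra concerned lie in a fixed bounded interval. On that interval, rational functions of degree $O(\log^2(1/\delta))$ therefore provide

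- an approximation to $x_+$ with error at most $h^2/3$, and so matrices $\widetilde T_i$ with $\|\widetilde T_i-T_i\|\le h^2/3$;
- a function $\chi$ with values in $[0,1]$, at most $1/(4S)$ for $x\le h^2/3$ and at least $1-1/(4S)$ for $x\ge2h^2/3$.

If $j$ is the largest index with $\xi_j\le\lambda_{n+1}$, then
$$j-\tfrac14\le\lambda_{\max}\Big(\bigoplus_{i=1}^S i\,\chi(\widetilde T_i)\Big)\le j+1 .$$
Evaluate each rational function by Horner's rule and one inversion. By (2.1), the rounded value of this eigenvalue is obtained from one query of order $O(S\log^4(1/\delta))$, which is at most $D$ for small $\delta$. The answer leaves at most two values for $j$, so the interval shrinks by a factor at least $S/2$. Hence $O(\log(1/\delta)/\log D)$ queries suffice. $\square$

We finish with two observations on the scope of the results.

- For rational matrix algorithms with an unrestricted number of measurements, we have proved the lower bound $\Omega(\sqrt{\log(1/\delta)})$, not $\Omega(\log(1/\delta))$. Theorem 5.2 shows that it cannot be raised by an argument that uses only the number of queries and the bound $2^{O(t)}$ on their order. Whether some fully adaptive algorithm needs only $o(\log(1/\delta))$ operations remains open.
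- The bounds are asymptotic, the constants have not been optimized, and the dimension grows with $1/\delta$. They are consistent with the small iteration counts observed in [3]. What they rule out, in the model of Definition 2.1, is a doubly logarithmic guarantee that holds uniformly in the dimension.
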